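# Smoothing Lowers the Cost of Distribution Shift in Bellman Error Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Touati and Vincent (2020) bounded the performance loss of Smoothed Bellman Error Embedding (SBEED) in batch reinforcement learning. Their sample complexity is linear in the concentrability of the worst-covered candidate policy, and it shows no gain from entropy regularization. We prove that there is a polynomial gain when one selects pessimistically among the near-minimizers of the SBEED objective. Our guarantee uses the same function classes and approximation errors, but charges only for a small fraction of each occupancy measure. In the realizable case, the coverage factor in the $\epsilon^{-2}$ sample complexity for the *unregularized* return is at most $C_\infty^{2/3}(C_\star H^2\ln^2|\mathcal A|)^{1/3}$. Here $H$ is the horizon, $C_\infty$ covers all candidate policies, and $C_\star$ covers only the soft-optimal one. We obtain the corresponding exponent for every moment $q\ge2$ of the importance weights. A lower bound matches the result jointly in sample size, horizon, temperature, class size and both coverage coefficients, up to the logarithm of their ratio.

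## 1 Introduction

In batch reinforcement learning (RL), an agent must choose a policy from transitions collected in advance. With large state spaces, it typically searches a function class for an approximate solution of the Bellman equation. The equation can only be checked where there are data, so guarantees involve a *concentrability coefficient*, which compares the data distribution with the distributions induced by policies.

SBEED (Dai et al., 2018) applies this approach to the entropy-regularized Bellman equation. With horizon $H=1/(1-\gamma)$ and logarithmic class size $L$, Touati and Vincent (2020) showed that it finds an $\epsilon$-optimal policy from $O(C_2H^4L/\epsilon^2)$ samples, where $C_2$ is a worst case over candidate policies. The unregularized algorithm MSBO has the same guarantee (Xie and Jiang, 2020), and its dependence on $H$ and $\epsilon$ is optimal (Xi and Xie, 2026). Another line of work assumes that only the regularized optimal policy is covered (Uehara et al., 2023; Liu, Snyder and Wei, 2026). Such guarantees deteriorate as the regularization weight $\lambda$ decreases, and $\lambda$ must decrease with $\epsilon$ when the goal is the original return.

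In this work, we determine what is achievable when both kinds of coverage are taken into account. The answer can be polynomially smaller than the better of the two separate guarantees. Smoothing and pessimism together force the learnt policy to agree with the soft-optimal policy on most trajectories. The worst-case coefficient then matters only on the remaining ones. We prove a guarantee of this form for approximately realizable classes, and show that its realizable case is minimax optimal up to a logarithm.

## 2 Preliminaries and Setting

### 2.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,\gamma,P,R,d_0)$ be a discounted Markov decision process (MDP). The spaces are finite but arbitrarily large, $|\mathcal A|\ge2$, and rewards are scaled to $[0,1]$. We write $\mathbb E^\pi$ for expectation over trajectories of a stationary policy $\pi$ started from $d_0$, and set
$$J(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr_t,\qquad d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^\pi(s_t=s,a_t=a).$$
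A maximizer of $J$ is denoted $\pi^\star$. For a function $V$ on states, let $v(V)=\mathbb E_{s\sim d_0}V(s)$ and $(\mathbb PV)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$.

**Entropy Regularized MDP.** For a temperature $\lambda>0$, the soft return is
$$J_\lambda(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\big(r_t-\lambda\ln\pi(a_t|s_t)\big).$$
Let $\pi^\star_\lambda$ and $V^\star_\lambda$ be the soft-optimal policy and value function, and let $\mathrm{Gap}_\lambda(\pi)=J_\lambda(\pi^\star_\lambda)-J_\lambda(\pi)$. Soft values lie in $[0,M]$, where $M=H(1+\lambda\ln|\mathcal A|)$. Since $0\le J_\lambda-J\le\lambda H\ln|\mathcal A|$,
$$\big|J(\pi^\star)-J(\pi)-\mathrm{Gap}_\lambda(\pi)\big|\le\lambda H\ln|\mathcal A|.\tag{1}$$
We compare policies through the discounted divergence
$$D(\pi'\|\pi)=\mathbb E^{\pi'}\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi'(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\big).$$

### 2.2 Batch Reinforcement Learning

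The learner receives $n$ independent tuples $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$ and $s_i'\sim P(\cdot|s_i,a_i)$. We write $\|f\|_{2,\mu}^2=\mathbb E_\mu f^2$. As in Touati and Vincent (2020), there are three finite classes:

- value functions $\mathcal V\subset[0,M]^{\mathcal S}$;
- policies $\mathcal P$, each with $\|\ln\pi\|_\infty\le M/\lambda$;
- helper functions $\mathcal G\subset[0,2M]^{\mathcal S\times\mathcal A}$.

Unlike SBEED, our selection rule uses $d_0$. We take it to be known, although $\lceil n/H^2\rceil$ draws from it suffice (Appendix E).

## 3 Pessimistic Smoothed Bellman Error Embedding

Define the consistency operator and its residual by
$$\mathcal C^\pi_\lambda V=R+\gamma\mathbb PV-\lambda\ln\pi,\qquad e_{V,\pi}(s,a)=V(s)-(\mathcal C^\pi_\lambda V)(s,a).$$

**Lemma 1 (Temporal consistency; Nachum et al., 2017; Dai et al., 2018).** *The pair $(V^\star_\lambda,\pi^\star_\lambda)$ is the only one with $e_{V,\pi}=0$. Equivalently, $V^\star_\lambda$ is the unique solution of $V=\lambda\ln\sum_a\exp((R+\gamma\mathbb PV)/\lambda)$, and $\pi^\star_\lambda\propto\exp((R+\gamma\mathbb PV^\star_\lambda)/\lambda)$.*

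In particular, $\|\ln\pi^\star_\lambda\|_\infty\le M/\lambda$. For a function $h$ of $s$ or of $(s,a)$, let
$$\mathscr R(h;V,\pi)=\frac1n\sum_{i=1}^n\big(h(s_i,a_i)-r_i-\gamma V(s_i')+\lambda\ln\pi(a_i|s_i)\big)^2.$$
SBEED estimates $\|e_{V,\pi}\|_{2,\mu}^2$ by
$$\hat{\mathcal L}(V,\pi)=\mathscr R(V;V,\pi)-\min_{g\in\mathcal G}\mathscr R(g;V,\pi),$$
and returns a minimizer over $\mathcal V\times\mathcal P$. Call the minimum value $\hat{\mathcal L}_{\min}$.

We keep this objective and change the selection. Fix $\delta\in(0,1)$ and a tolerance $\epsilon_0\ge0$, and put
$$L=\ln\frac{4|\mathcal V||\mathcal P||\mathcal G|}{\delta},\qquad\iota=\frac{22M^2L}{n}.$$
*Pessimistic SBEED* returns
$$(\hat V,\hat\pi)\in\arg\min_{(V,\pi)\in\mathcal K}v(V),\qquad \mathcal K=\Big\{(V,\pi)\in\mathcal V\times\mathcal P:\ \hat{\mathcal L}(V,\pi)\le3\max(\hat{\mathcal L}_{\min},0)+5\epsilon_0+8\iota\Big\}.$$
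The set $\mathcal K$ always contains the output of SBEED, and no concentrability coefficient is needed as input. Minimizing the initial value over a confidence set is an existing principle (Xie et al., 2021; Chen and Jiang, 2022), applied to regularized MDPs by Liu, Snyder and Wei (2026). Our contribution is the rate it achieves and the proof that this rate is optimal.

## 4 Analysis

We measure approximation exactly as Touati and Vincent (2020) do.

**Definition 1 (Approximation errors).**
$$\epsilon_{\mathcal V,\mathcal P}=\min_{V\in\mathcal V,\pi\in\mathcal P}\|e_{V,\pi}\|^2_{2,\mu},\qquad \epsilon_{\mathcal G,\mathcal V,\mathcal P}=\max_{V\in\mathcal V,\pi\in\mathcal P}\min_{g\in\mathcal G}\|g-\mathcal C^\pi_\lambda V\|^2_{2,\mu}.$$
Let $(\bar V,\bar\pi)$ attain the first minimum. An instance is *realizable* if $V^\star_\lambda\in\mathcal V$, $\pi^\star_\lambda\in\mathcal P$ and $\epsilon_{\mathcal G,\mathcal V,\mathcal P}=0$. In that case we take $(\bar V,\bar\pi)=(V^\star_\lambda,\pi^\star_\lambda)$.

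**Definition 2 (Concentrability).** Let $w^\pi=d^\pi/\mu$, with $0/0=0$, and let $\Pi=\mathcal P\cup\{\pi^\star_\lambda\}$. For $q\in[2,\infty]$ and $p\ge0$, define
$$C_q=\max_{\pi\in\Pi}\|w^\pi\|_{L^{q-1}(d^\pi)},\qquad C_\star=\max_{\pi\in\{\pi^\star_\lambda,\bar\pi\}}\|w^\pi\|^2_{2,\mu},$$
$$\Gamma(p)=\max_{\pi\in\Pi}\ \sup\big\{\mathbb E_{d^\pi}[\varphi\,w^\pi]:\ 0\le\varphi\le1,\ \mathbb E_{d^\pi}\varphi\le p\big\}.$$

Here $C_2$ is the coefficient of Touati and Vincent (2020), and $1\le C_\star\le C_2\le C_q\le C_\infty$. We assume only $C_\star<\infty$; a bound containing an infinite coefficient is vacuous. The nondecreasing function $\Gamma(p)$ is the part of $C_2$ due to the worst-covered fraction $p$ of an occupancy measure. By Hölder's inequality,
$$\Gamma(p)\le\min\{C_2,\ C_q\,p^{2\theta}\},\qquad\theta=\frac{q-2}{2q-2}\in[0,\tfrac12].\tag{2}$$

We start from a standard telescoping identity, in which we retain the divergence term.

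**Lemma 2 (Telescoping).** *For every $V$, every policy $\pi$ with full support, and every policy $\pi'$,*
$$v(V)-J_\lambda(\pi')=H\,\mathbb E_{d^{\pi'}}[e_{V,\pi}]+\lambda D(\pi'\|\pi).$$

The next lemma is the main step. It replaces $C_2$ by $\Gamma$, evaluated at the divergence from the soft-optimal policy.

**Lemma 3 (Localized suboptimality).** *Let $(V,\pi)\in\mathcal V\times\mathcal P$ and $D=D(\pi^\star_\lambda\|\pi)$. Then*
$$\mathrm{Gap}_\lambda(\pi)+\lambda D\le H\sqrt{8\Gamma(D)}\,\|e_{V,\pi}\|_{2,\mu},\tag{3}$$
$$\mathrm{Gap}_\lambda(\pi)\le5H\sqrt{C_\star}\,\|e_{V,\pi}\|_{2,\mu}+4MD.\tag{4}$$

It remains to control the residual and the divergence. Define
$$\eta^2=9\epsilon_{\mathcal V,\mathcal P}+3\epsilon_{\mathcal G,\mathcal V,\mathcal P}+10\epsilon_0+32\iota,\qquad\alpha=H\sqrt{C_\star}\,\eta,\qquad\beta_q=H\sqrt{C_q}\,\eta.$$

**Lemma 4 (Near-minimizers).** *With probability at least $1-\delta$, every pair in $\mathcal K$ has $\|e_{V,\pi}\|_{2,\mu}\le\eta$. On the same event, if*
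$$\epsilon_0\ge\min\{\epsilon_{\mathcal V,\mathcal P},\ \epsilon_{\mathcal G,\mathcal V,\mathcal P}\},\tag{5}$$
*then $D(\pi^\star_\lambda\|\hat\pi)\le2\alpha/\lambda$.*

Condition (5) allows $\epsilon_0=0$ whenever either approximation error vanishes. We now state our main result.

**Theorem 1 (Performance guarantee).** *With probability at least $1-\delta$, the following hold for all $q\in[2,\infty]$.*

*(i) Every pair $(V,\pi)\in\mathcal K$, including the output of SBEED, satisfies*
$$\mathrm{Gap}_\lambda(\pi)\le8\min\big\{\beta_2,\ \beta_q(\beta_q/\lambda)^{1-2/q}\big\}.$$

*(ii) Under (5), pessimistic SBEED satisfies*
$$J(\pi^\star)-J(\hat\pi)\le\lambda H\ln|\mathcal A|+\mathrm{Gap}_\lambda(\hat\pi),\qquad\mathrm{Gap}_\lambda(\hat\pi)\le H\eta\sqrt{8\,\Gamma(2\alpha/\lambda)},$$
*and*
$$\mathrm{Gap}_\lambda(\hat\pi)\le16\min\Big\{\beta_2,\ \ \beta_q\Big(\frac\alpha\lambda\Big)^{\theta},\ \ \beta_q\Big(\frac{\beta_q}\lambda\Big)^{1-2/q},\ \ \frac{M\alpha}\lambda\Big\}.\tag{6}$$

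For a realizable instance with $\epsilon_0=0$ and $q=\infty$, the first three terms of (6) give three regimes.

| Temperature | Bound on $\mathrm{Gap}_\lambda$ | Rate in $n$ |
|---|---|---|
| $\lambda\le\alpha$ | $\beta_\infty$ | $n^{-1/2}$ |
| $\alpha\le\lambda\le\beta_\infty^2/\alpha$ | $\beta_\infty\sqrt{\alpha/\lambda}$ | $n^{-3/4}$ |
| $\lambda\ge\beta_\infty^2/\alpha$ | $\beta_\infty^2/\lambda$ | $n^{-1}$ |

The middle regime is the one that improves the unregularized return.

**Theorem 2 (Sample complexity).** *Let $0<\epsilon\le H$, $\lambda=\epsilon/(2H\ln|\mathcal A|)$ and $\epsilon_0=0$, and suppose the instance is realizable. Put $\tilde C_\star=C_\star H^2\ln^2|\mathcal A|$ and $\kappa=\frac{q-2}{3q-4}$. Then $J(\pi^\star)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$ once $n$ reaches*
$$O\left(\frac{H^4L}{\epsilon^2}\,\min\Big\{C_2,\ \ C_q^{1-\kappa}\,\tilde C_\star^{\,\kappa},\ \ \frac{\tilde C_\star H^2}{\epsilon^2}\Big\}\right).$$
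*For $q=\infty$, the middle term is $C_\infty^{2/3}\tilde C_\star^{1/3}$.*

Every regime of (6) is necessary, and so is the regularization bias.

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge\frac12$, let $|\mathcal A|$ be even, and fix $q\in[2,\infty]$, integers $k,n\ge1$, and $48\le K_\star\le K<\infty$. Put $\ell=1+\ln(K/K_\star)$, and let $0<\lambda\le\min\{1/\ln(|\mathcal A|+1),\,H/(12\ell)\}$. Define*
$$\alpha_0=H^2\sqrt{K_\star k/n},\qquad\beta_0=H^2\sqrt{Kk/n},$$
$$\Psi=\min\Big\{\beta_0,\ \beta_0\Big(\frac{\alpha_0}\lambda\Big)^\theta,\ \beta_0\Big(\frac{\beta_0}\lambda\Big)^{1-2/q},\ \frac{H\alpha_0}\lambda,\ H\Big\}.$$
*Consider realizable instances with $C_\star\le K_\star$, $C_q\le K$ and $|\mathcal V||\mathcal P||\mathcal G|\le2^{10k}$. Take any algorithm, possibly randomized, that knows $\mu$, $d_0$ and the classes, and outputs any stationary policy $\hat\pi$. Each of the following inequalities holds with probability greater than $1/20$ on some such instance:*
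$$\mathrm{Gap}_\lambda(\hat\pi)\ge c\,\Psi/\ell,\qquad\qquad J(\pi^\star)-J(\hat\pi)\ge c\,\big(\lambda H\ln|\mathcal A|+\Psi/\ell\big).$$

On these instances $M\le2H$, so Theorem 1 with $\delta=1/20$ matches both inequalities up to a factor $O(\ell)$. It follows that, for $\epsilon<cH/\ell$, no algorithm and no temperature in the stated range improves on Theorem 2 by more than $O(\ell^2)$ over this family (Appendix G.5). In particular, the exponent $2/3$ is optimal.

**Comparison with prior analysis of SBEED.** The main theorem of Touati and Vincent (2020) amounts to $J(\pi^\star)-J(\hat\pi)\le\lambda H\ln|\mathcal A|+O(\beta_2)$ with $\epsilon_0=0$, since its fourth-root term is dominated by the others. Theorem 1(i) recovers it without condition (5). Part (ii) replaces $C_2$ by $\Gamma(2\alpha/\lambda)\le C_2$ in both the statistical and the approximation terms. A polynomial gain at rate $\epsilon^{-2}$ uses a moment $q>2$, and Theorem 3 with $q=2$ shows that this cannot be avoided.

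**Comparison with MSBO.** The MSBO guarantee is linear in all-policy concentrability. The lower bound of Xi and Xie (2026) has constant concentrability, so it leaves the coverage factor open. Theorem 3 shows that linear dependence is forced when there is little smoothing: if $\lambda\le\alpha_0$, then $\Psi=\min\{\beta_0,H\}$, even for constant $K_\star$. At the temperature of Theorem 2, the dependence is sublinear. This answers the question of Touati and Vincent (2020) on whether entropy regularization brings a statistical benefit. As in their comparison, realizability and coverage refer to the temperature in use.

**Comparison with other regularized guarantees.** Liu, Snyder and Wei (2026) obtain an $n^{-1/2}$ soft gap for general classes under single-policy coverage, improving on Uehara et al. (2023). The last term of (6) is a bound of that kind. Rates of order $1/n$ are known for regularized bandits (Zhao et al., 2025) and tabular MDPs (Hao, Jiang and Qiu, 2026; A. Liu, 2026). We do not claim either exponent as new. To our knowledge, the localized guarantee, the second term of (6) and the joint lower bound are new.

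For a concrete separation, hold $H$, $|\mathcal A|$, $L$ and $C_\star$ constant, and let $C_2$ and $C_\infty$ be of order $\epsilon^{-2}$. By Theorem 3, any guarantee for this setting stated through $C_\infty$ alone, or through $C_2$ and $C_\star$ alone, requires $\tilde\Omega(\epsilon^{-4})$ samples. Theorem 2 requires $O(\epsilon^{-10/3})$.

## 5 Conclusion and Future Work

Pessimistic selection improves the SBEED guarantee and makes it minimax optimal, up to a logarithm, as a function of both single-policy and all-policy coverage. Smoothing is needed for the improvement. It remains open whether the factor $\ell$ can be removed, and whether higher moments of $w^{\pi^\star_\lambda}$ permit a further gain. Our results are statistical, and we do not address the cost of optimizing over $\mathcal K$.

---

## A Outline

Appendix B collects notation. Appendices C, D and E prove Lemmas 2, 3 and 4. Appendix F proves the upper bounds and Appendix G the lower bound. Appendix H contains two technical lemmas.

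## B Notations

| Symbol | Meaning |
|---|---|
| $H$, $M$ | $1/(1-\gamma)$, and the upper bound on soft values |
| $v(V)$, $e_{V,\pi}$ | initial value and consistency residual |
| $w^\pi$ | importance weight $d^\pi/\mu$ |
| $C_\star$, $C_q$, $\Gamma$ | concentrability coefficients (Definition 2) |
| $\eta$ | bound on residuals in $\mathcal K$ |
| $\alpha$, $\beta_q$ | $H\sqrt{C_\star}\,\eta$ and $H\sqrt{C_q}\,\eta$ |
| $\theta$, $\kappa$ | $\frac{q-2}{2q-2}$ and $\frac{q-2}{3q-4}$ |

We use the identities $\frac{\theta}{1-\theta}=1-\frac2q$, $\frac\theta{1+\theta}=\kappa$ and $2-2\theta=\frac q{q-1}$, with limits at $q=\infty$.

## C Proof of Lemma 2

Write $e_t=e_{V,\pi}(s_t,a_t)$. The terms $\gamma^t(V(s_t)-\gamma V(s_{t+1}))$ sum to $V(s_0)$. Hence
$$H\,\mathbb E_{d^{\pi'}}[e_{V,\pi}]=\mathbb E^{\pi'}\sum_t\gamma^te_t=v(V)-\mathbb E^{\pi'}\sum_t\gamma^t\big(r_t-\lambda\ln\pi(a_t|s_t)\big).$$
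Since $-\ln\pi=-\ln\pi'+\ln(\pi'/\pi)$, the last expectation equals $J_\lambda(\pi')+\lambda D(\pi'\|\pi)$. ∎

## D Proof of Lemma 3

Abbreviate $e=e_{V,\pi}$, $d=d^\pi$ and $d^\star=d^{\pi^\star_\lambda}$.

**Proof of (3).** Apply Lemma 2 with $\pi'=\pi$ and with $\pi'=\pi^\star_\lambda$, and subtract. By Cauchy–Schwarz,
$$\mathrm{Gap}_\lambda(\pi)+\lambda D=H\sum_{s,a}(d-d^\star)\,e\le H\|e\|_{2,\mu}\Big(\sum_{s,a}\frac{(d-d^\star)^2}\mu\Big)^{1/2}.$$
Let $m=(\sqrt d-\sqrt{d^\star})^2$. Lemma 5 gives $\sum m\le D$. On the set $E=\{d>d^\star\}$, we have $m\le d$ and
$$(d-d^\star)^2=m\,(\sqrt d+\sqrt{d^\star})^2\le4md.$$
The function $\varphi=\mathbf 1_E\,m/d$ is feasible in the definition of $\Gamma(D)$, so
$$\sum_E\frac{(d-d^\star)^2}\mu\le4\,\mathbb E_d[\varphi\,w^\pi]\le4\Gamma(D).$$
Exchanging $d$ and $d^\star$ gives the same bound on $\{d<d^\star\}$. This proves (3).

**Proof of (4).** Define the likelihood ratio and a stopping time by
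$$\Lambda_t=\prod_{i\le t}\frac{\pi(a_i|s_i)}{\pi^\star_\lambda(a_i|s_i)},\qquad\tau=\inf\{t:\Lambda_t>4\}.$$
We split $v(V)-J_\lambda(\pi)=\mathbb E^\pi\sum_t\gamma^te_t$ at time $\tau$. Before $\tau$, a change of measure gives
$$\mathbb E^\pi\sum_{t<\tau}\gamma^te_t\le4\,\mathbb E^{\pi^\star_\lambda}\sum_t\gamma^t|e_t|\le4H\sqrt{C_\star}\,\|e\|_{2,\mu}.$$
Given the history up to $(s_\tau,a_\tau)$, the expectation of $\sum_{t\ge\tau}\gamma^{t-\tau}e_t$ telescopes as in Appendix C. It is at most $V(s_\tau)\le M$, because $r_t-\lambda\ln\pi(a_t|s_t)\ge0$. The terms $t\ge\tau$ therefore contribute at most $Mx$, where $x=\mathbb E^\pi\gamma^\tau$.

In the notation of Lemma 5, $x=\mathbb Q^\pi(\tau\le T)$. Also,
$$\mathbb Q^{\pi^\star_\lambda}(\tau\le T)=\sum_t\gamma^t\,\mathbb E^\pi\big[\Lambda_t^{-1}\mathbf 1\{\tau=t\}\big]\le x/4.$$
Applying Lemma 5 to this event gives $D\ge(\sqrt x-\sqrt{x/4})^2=x/4$. Finally, Lemma 2 gives $J_\lambda(\pi^\star_\lambda)-v(V)\le H\sqrt{C_\star}\|e\|_{2,\mu}$. Adding the three contributions proves (4). ∎

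## E Proof of Lemma 4

**Concentration.** This step is the Bernstein argument of Chen and Jiang (2019) and Touati and Vincent (2020). Fix $(V,\pi)$ and $h\in\mathcal G\cup\{V\}$. The target $b=r+\gamma V(s')-\lambda\ln\pi(a|s)$ lies in $[0,2M]$ and has conditional mean $f=\mathcal C^\pi_\lambda V$. Let
$$Z_h=(h-b)^2-(f-b)^2=(h-f)(h+f-2b).$$
Then $\mathbb EZ_h=\|h-f\|^2_{2,\mu}$, $|Z_h|\le4M^2$ and $\mathbb EZ_h^2\le16M^2\,\mathbb EZ_h$. Let $\bar Z_h$ be the sample mean. There are at most $2|\mathcal V||\mathcal P||\mathcal G|$ triples $(V,\pi,h)$. By Lemma 6, with probability at least $1-\delta$ they all satisfy
$$|\bar Z_h-\mathbb EZ_h|\le\sqrt{\frac{32M^2L\,\mathbb EZ_h}n}+\frac{16M^2L}{3n}\le\tfrac12\mathbb EZ_h+\iota.$$
Since $\hat{\mathcal L}(V,\pi)=\bar Z_V-\min_g\bar Z_g$, on this event
$$\tfrac12\|e_{V,\pi}\|^2_{2,\mu}-\tfrac32\epsilon_{\mathcal G,\mathcal V,\mathcal P}-2\iota\ \le\ \hat{\mathcal L}(V,\pi)\ \le\ \tfrac32\|e_{V,\pi}\|^2_{2,\mu}+2\iota.\tag{7}$$

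**Residuals.** The upper bound in (7) gives $\hat{\mathcal L}_{\min}\le\hat{\mathcal L}(\bar V,\bar\pi)\le\frac32\epsilon_{\mathcal V,\mathcal P}+2\iota$. The threshold defining $\mathcal K$ is thus at most $\frac92\epsilon_{\mathcal V,\mathcal P}+5\epsilon_0+14\iota$. The lower bound in (7) then gives $\|e_{V,\pi}\|^2_{2,\mu}\le\eta^2$ on $\mathcal K$.

**The best pair belongs to $\mathcal K$.** If $\epsilon_0\ge\epsilon_{\mathcal V,\mathcal P}$, this follows from the preceding bound on $\hat{\mathcal L}(\bar V,\bar\pi)$. If $\epsilon_0\ge\epsilon_{\mathcal G,\mathcal V,\mathcal P}$, then (7) gives $\hat{\mathcal L}_{\min}\ge\frac12\epsilon_{\mathcal V,\mathcal P}-\frac32\epsilon_0-2\iota$. Hence
$$\hat{\mathcal L}(\bar V,\bar\pi)\le\tfrac32\epsilon_{\mathcal V,\mathcal P}+2\iota\le3\hat{\mathcal L}_{\min}+\tfrac92\epsilon_0+8\iota.$$

**Divergence.** We use pessimism in the manner of Liu, Snyder and Wei (2026). By the selection rule and Lemma 2,
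$$v(\hat V)\le v(\bar V)=J_\lambda(\bar\pi)+H\,\mathbb E_{d^{\bar\pi}}[e_{\bar V,\bar\pi}]\le J_\lambda(\pi^\star_\lambda)+\alpha.$$
A second application of Lemma 2 gives
$$\lambda D(\pi^\star_\lambda\|\hat\pi)=v(\hat V)-J_\lambda(\pi^\star_\lambda)-H\,\mathbb E_{d^{\pi^\star_\lambda}}[e_{\hat V,\hat\pi}]\le2\alpha.\qquad∎$$

*Remark.* With $\lceil n/H^2\rceil$ draws from $d_0$, Hoeffding's inequality estimates every $v(V)$ within $HM\sqrt{L/n}\le\alpha$, with additional failure probability $\delta$. Using these estimates changes $2\alpha$ to $4\alpha$ and affects only constants.

## F Proofs of Theorems 1 and 2

**Theorem 1.** Work on the event of Lemma 4. For $(V,\pi)\in\mathcal K$ and $D=D(\pi^\star_\lambda\|\pi)$, inequalities (2) and (3) give
$$\mathrm{Gap}_\lambda(\pi)+\lambda D\le H\eta\sqrt{8\Gamma(D)}\le\sqrt8\,\min\{\beta_2,\ \beta_qD^\theta\}.\tag{8}$$
The gap is nonnegative, so $D\le(\sqrt8\beta_q/\lambda)^{1/(1-\theta)}$. Substituting this into (8) proves (i).

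Under (5), the policy $\hat\pi$ also has $D\le2\alpha/\lambda$. Then (8) gives
$$\mathrm{Gap}_\lambda(\hat\pi)\le H\eta\sqrt{8\Gamma(2\alpha/\lambda)}\le4\beta_q(\alpha/\lambda)^\theta.$$
Since $M/\lambda\ge\ln2$, inequality (4) gives $\mathrm{Gap}_\lambda(\hat\pi)\le5\alpha+8M\alpha/\lambda\le16M\alpha/\lambda$. Together with (i) and (1), this proves (ii). ∎

**Theorem 2.** The bias is $\epsilon/2$, and $M\le2H$. With $x=H^4L/n$, we have $\alpha=O(\sqrt{C_\star x})$ and $\beta_q=O(\sqrt{C_qx})$. Up to constants, the first, second and fourth terms of (6) are
$$\sqrt{C_2x},\qquad\sqrt{C_qx}\,\big(\tilde C_\star x/\epsilon^2\big)^{\theta/2},\qquad H\sqrt{\tilde C_\star x}\big/\epsilon.$$
It suffices that one of them be at most a small constant times $\epsilon$. Solving for $n$ gives the three stated terms. ∎

## G Proof of Theorem 3

With probability $p$, the agent faces two successive decisions. The first has a small value gap $B_1$, just large enough that $\pi^\star_\lambda$ rarely takes the worse branch. That branch can therefore be poorly covered while $C_\star$ stays small. It leads to a second decision with a larger gap $B_2$. We choose the parameters so that the data resolve neither decision, which costs order $pB_2$.

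The hidden routing between the decisions is adapted from the unregularized lower bound of Liu, Snyder and Wei (2026). Hidden subsets with unreachable states come from Foster et al. (2022). Mixing slow and fast states to gain a horizon factor is used by Xi and Xie (2026).

### G.1 The instances

Divide $\mathcal A$ into equal groups $\mathcal A_+$ and $\mathcal A_-$. A *block* is a set of $2N$ states, with $N=400n^2$, split into a first and a second half of size $N$. The learner knows the blocks but not their splits. Moving to a half means moving to a uniform state in it. Unless specified, transitions do not depend on the action.

An absorbing state of *level* $x\in[-H/2,H/2]$ has reward $\frac12+x/H$. Every other state has reward $\frac12$. Let $\top$ and $\bot$ be absorbing with levels $H/2$ and $-H/2$. We center values by subtracting $H(\frac12+\lambda\ln|\mathcal A|)$. By Lemma 1, the centered optimal value $u$ is the unique solution of
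$$u(s)=\lambda\ln\frac1{|\mathcal A|}\sum_a\exp\Big(\frac{R(s,a)-\frac12+\gamma(\mathbb Pu)(s,a)}\lambda\Big).\tag{9}$$
At an absorbing state, $u$ equals the level.

**Cells.** A *cell of level $x$*, for $|x|\le H/12$, consists of a block and its own absorbing *sink* of level $2\gamma x$. Put $\rho=(1-\gamma^2)x/(\gamma H)$. Since $\gamma\ge\frac12$, we have $|\rho|\le3|x|/H^2\le1/(4H)$. The transition probabilities are as follows.

| From | First half | Sink | $\top$ | $\bot$ |
|---|---|---|---|---|
| First half | $\gamma$ | $0$ | $\frac1{2H}+\rho$ | $\frac1{2H}-\rho$ |
| Second half | $0$ | $\frac12$ | $\frac14+\rho$ | $\frac14-\rho$ |

Suppose a function $u'$ equals some $x'$ on the block, $2\gamma x'$ at the sink, and $\pm H/2$ at $\top,\bot$. Then
$$\mathbb Pu'=\gamma x'+\rho H\quad\text{on both halves}.\tag{10}$$
Since $\gamma(\gamma x+\rho H)=x$, equation (9) gives $u=x$ on the block.

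**Parameters.** Let $c_1=1/400$, and set
$$B_1=\lambda\ell,\qquad p=\min\Big\{1,\ \frac{c_1\alpha_0}{B_1},\ \Big(\frac{c_1\beta_0}{B_1}\Big)^{\frac1{1-\theta}}\Big\},\qquad B_2=\min\Big\{c_1\beta_0\,p^{\theta-1},\ \frac H{12}\Big\}.$$
Then $\lambda\le B_1\le B_2\le H/12$. Let $z$ be an absorbing state of level $\phi=\lambda\ln\cosh(\gamma B_2/\lambda)\in[0,B_2]$.

**Components.** An instance is specified by the splits and by signs $\omega=(\xi_j,\zeta_j)_{j\le k}\in\{\pm1\}^{2k}$. Component $j$ contains two states $o_j,y_j$ and a block $W_j$. For each $\sigma=\pm1$, it also contains a cell $X_{j,\sigma}$ of level $\sigma\xi_jB_1$ and a cell $Y_{j,\sigma}$ of level $\sigma\zeta_jB_2$.

- At $o_j$, an action in $\mathcal A_\sigma$ moves with probability $\frac12$ to the first half of $X_{j,\sigma}$. Otherwise it moves to $W_j$: to the first half if $\sigma=\xi_j$, and to the second half if not.
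- The first half of $W_j$ moves to $z$, and the second half moves to $y_j$.
- At $y_j$, an action in $\mathcal A_\sigma$ moves to the first half of $Y_{j,\sigma}$.

The initial distribution puts mass $p/k$ on each $o_j$ and the rest on $\bot$.

**Data.** Under $\mu$, actions are uniform. The blocks of the $Y$ cells and of the $X$ cells receive total masses
$$m_Y=\frac{8p^{2-2\theta}}K,\qquad m_X=\max\Big\{\frac{8p^2}{K_\star},\ m_Y\Big\},$$
spread uniformly. Both are at most $1/6$. The remaining mass is divided equally among the six sets $\{o_j\}_j$, $\bigcup_jW_j$, $\{y_j\}_j$, $\{z\}$, $\{\top\}$ and $\{\bot\}$, uniformly within each. Each set receives at least $1/9$. Sinks receive no mass.

### G.2 Realizability and concentrability

By (9), $u(y_j)=\phi=u(z)$ for every $\omega$, so $u=\gamma\phi$ on all of $W_j$. The soft-optimal policy is uniform outside the states $o_j,y_j$. At those states it is uniform within each action group, with
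$$\pi^\star_\lambda(\mathcal A_{-\xi_j}|o_j)=\frac1{1+\exp(\gamma B_1/\lambda)},\qquad\pi^\star_\lambda(\mathcal A_{-\zeta_j}|y_j)=\frac1{1+\exp(2\gamma B_2/\lambda)}.\tag{11}$$
Thus $(V^\star_\lambda,\pi^\star_\lambda)$ depends on $\omega$ but not on the splits.

Let $\mathcal V$ and $\mathcal P$ collect these values and policies over all $\omega$. For any $(V,\pi)\in\mathcal V\times\mathcal P$, the function $\mathcal C^\pi_\lambda V$ does not depend on the splits either. On cells, this follows from (10). On $W_j$, it follows from $V(y_j)=V(z)$. Elsewhere, it holds because $V$ is constant on blocks. Let $\mathcal G$ collect these functions over all $(\omega,V,\pi)$.

The three classes satisfy the range conditions of Section 2.2, and every instance is realizable. Moreover, $|\mathcal V||\mathcal P||\mathcal G|\le4^k\cdot4^k\cdot4^{3k}=2^{10k}$.

Now fix an instance and $\pi\in\mathcal P$, and let $t=\max_j\pi(\mathcal A_{-\xi_j}|o_j)$. Sinks and second halves of cells are never visited. The occupancy of a set is at most the probability of entering it, and it is uniform within each half. This gives three bounds.

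- Outside the cells, $w^\pi\le18$, using $\pi(a|s)\le2/|\mathcal A|$.
- A state of an $X$ block has occupancy at most $p/(2kN)$ and data mass $m_X/(4kN)$. So $w^\pi\le2p/m_X$ on these blocks, whose total occupancy is at most $p$.
- In the same way, $w^\pi\le2pt/m_Y$ on the $Y$ blocks, whose total occupancy is at most $pt$.

The triangle inequality in $L^{q-1}(d^\pi)$ yields
$$C_q\le18+2p^{2-2\theta}\Big(\frac1{m_X}+\frac1{m_Y}\Big)\le18+\frac K2\le K.$$
For $\pi^\star_\lambda$, equation (11) gives $t^2\le\exp(-\ell)\le K_\star/K$. Therefore
$$C_\star\le18+\frac{2p^2}{m_X}+\frac{2p^2t^2}{m_Y}\le18+\frac{K_\star}4+\frac{t^2K}4\le K_\star.$$

### G.3 The data do not reveal the signs

Draw the splits independently and uniformly. A dataset can be generated in two stages. First draw a *record*, in which every block state is replaced by the name of its block and half. The law of the record does not depend on the splits. Then fill in each block state independently and uniformly from its half. Let $\mathbb F_\omega$ be the reference law obtained by filling in from the whole block instead.

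There are at most $2n$ positions to fill. Given the record, a block state is repeated with probability at most $2n^2/N$ in either experiment, and this probability does not depend on the splits. Given also that there is no repetition, both laws are invariant under permutations of each block. Both are therefore uniform over fillings with distinct states. Hence the true law, averaged over splits, is within total variation $4n^2/N=0.01$ of $\mathbb F_\omega$.

Under $\mathbb F_\omega$, the samples are independent and sink rewards are never observed. Samples from $o_j$, $W_j$ and $y_j$ have laws that do not depend on $\omega$. From the block of a cell, the next state is $\top$ or $\bot$ with probabilities $\bar m\pm\rho$, where $\bar m=\frac18+\frac1{4H}$. The other outcomes have fixed probabilities. Since $\bar m-|\rho|\ge\frac18$, reversing the level $x$ gives a divergence, per sample from that cell, of
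$$2\rho\ln\frac{\bar m+\rho}{\bar m-\rho}\le32\rho^2\le\frac{288x^2}{H^4}.$$

The choice of $p$ and $B_2$ ensures that $m_XB_1^2$ and $m_YB_2^2$ are both at most $8c_1^2H^4k/n$. If $\omega$ and $\omega'$ differ in only one component, it follows that
$$\mathrm{KL}(\mathbb F_\omega\|\mathbb F_{\omega'})\le\frac{288\,n}{kH^4}\big(m_XB_1^2+m_YB_2^2\big)\le4608\,c_1^2.$$
By Pinsker's inequality, their total variation distance is at most $48c_1=0.12$.

Let $\hat\omega_j\in\{\pm1\}^2$ record the action groups to which $\hat\pi$ gives probability at least $\frac12$ at $o_j$ and at $y_j$, breaking ties towards $+1$. Let $F$ be the fraction of components with $\hat\omega_j=-\omega_j$, and draw $\omega$ uniformly.

Fix the signs outside component $j$. The four events $\{\hat\omega_j=-\omega_j\}$, indexed by $\omega_j$, partition the sample space. The four corresponding laws are within $0.12$ of any one of them. So $\mathbb EF\ge\frac14-0.12=0.13$ under the reference laws. Under the true laws,
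$$\Pr\big(F\ge\tfrac1{16}\big)\ge0.13-\tfrac1{16}-0.01>\tfrac1{20}.\tag{12}$$
By averaging, (12) holds for some fixed signs and splits.

### G.4 The soft gap

Lemma 2, applied to the pair $(V^\star_\lambda,\pi^\star_\lambda)$, gives $\mathrm{Gap}_\lambda(\hat\pi)=\lambda D(\hat\pi\|\pi^\star_\lambda)$. Suppose $\hat\omega_j=-\omega_j$. Then $\hat\pi$ is at $y_j$ at time 2 with probability at least $p/(4k)$.

At $y_j$, it gives $\mathcal A_{-\zeta_j}$ probability at least $\frac12$, while $\pi^\star_\lambda$ gives that group the probability $t'<\frac12$ in (11). By data processing and monotonicity of the binary divergence,
$$\lambda\,\mathrm{KL}\big(\hat\pi(\cdot|y_j)\|\pi^\star_\lambda(\cdot|y_j)\big)\ge-\frac\lambda2\ln\big(4t'(1-t')\big)=\lambda\ln\cosh\frac{\gamma B_2}\lambda\ge\frac{B_2}{10}.$$
The last step uses $\ln\cosh x\ge x/5$ for $x\ge\frac12$. Summing over components and using $\gamma^2\ge\frac14$ gives
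$$\mathrm{Gap}_\lambda(\hat\pi)\ge F\,pB_2/160.$$

The three possible values of $p$ give, in order, the following values of $pB_2$:
$$\min\Big\{c_1\beta_0,\frac H{12}\Big\},\qquad\min\Big\{c_1\beta_0\Big(\frac{c_1\alpha_0}{\lambda\ell}\Big)^\theta,\frac{c_1H\alpha_0}{12\lambda\ell}\Big\},\qquad c_1\beta_0\Big(\frac{c_1\beta_0}{\lambda\ell}\Big)^{1-2/q}.$$
In the third case we used $c_1\beta_0p^{\theta-1}=B_1\le H/12$. Each value is at least $c_1^2\Psi/\ell$. By (12), with probability greater than $1/20$,
$$\mathrm{Gap}_\lambda(\hat\pi)\ge G:=\frac{c_1^2\,\Psi}{2560\,\ell}.$$
This is the first claim of Theorem 3.

### G.5 The unregularized return

If $G\ge2\lambda H\ln|\mathcal A|$, then (1) gives $J(\pi^\star)-J(\hat\pi)\ge G/2$ on the same event, and the second claim follows. Otherwise it suffices to force a loss of order $\lambda H\ln|\mathcal A|$. We use a second family of instances.

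There is an initial state $o$, a block $W$, two absorbing states $z_1,z_2$, and a hidden sign $\xi$. At $o$, actions in $\mathcal A_\xi$ move to the first half of $W$, which moves to $z_1$. The other actions move to the second half, which moves to $z_2$. One fixed action at $z_1$ has reward $\lambda\ln(|\mathcal A|+1)\le1$. Every action at $z_2$ has reward $\lambda\ln2$. All other rewards are zero.

Both absorbing states have soft value $H\lambda\ln(2|\mathcal A|)$. Hence $(V^\star_\lambda,\pi^\star_\lambda)$ depends on neither $\xi$ nor the split, and singleton classes make every instance realizable. Let $\mu$ put mass $\frac14$ on each of $o$, $W$, $z_1$ and $z_2$, uniformly within $W$, and draw actions from $\pi^\star_\lambda$. Then $C_\infty\le4$.

The reference law of Appendix G.3 does not depend on $\xi$. On some instance, therefore, $\hat\pi(\mathcal A_{-\xi}|o)\ge\frac12$ with probability at least $0.49$. On that event,
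$$J(\pi^\star)-J(\hat\pi)\ge\frac{\gamma^2H\lambda}2\ln\frac{|\mathcal A|+1}2\ge\frac{\lambda H\ln|\mathcal A|}{16}.$$
This completes the proof of Theorem 3. ∎

**Consequence for sample complexity.** Suppose an algorithm has loss at most $\epsilon<cH/\ell$ with probability $0.95$ on all instances of Theorem 3. Then $\lambda\le\epsilon/(cH\ln|\mathcal A|)$ and $\Psi\le\ell\epsilon/c<H$. If the third term attains the minimum in $\Psi$, then $\beta_0\le\max\{\lambda,\ell\epsilon/c\}=O(\ell\epsilon)$, which reduces to the first case. Solving the first, second and fourth cases for $n$, with $\tilde K_\star=K_\star H^2\ln^2|\mathcal A|$, gives
$$n=\Omega\left(\frac{H^4k}{\ell^2\epsilon^2}\min\Big\{K,\ K^{1-\kappa}\tilde K_\star^{\,\kappa},\ \frac{\tilde K_\star H^2}{\epsilon^2}\Big\}\right).$$

## H Technical Lemmas

The first lemma is standard. Moulin and Neu (2023) give the occupancy form, and A. Liu (2026) uses the path form.

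**Lemma 5.** *Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\mathbb Q^\pi$ be the law of $(s_0,a_0,\dots,s_T,a_T)$ under $\pi$. If a function of this path has laws $\nu$ under $\mathbb Q^\pi$ and $\nu'$ under $\mathbb Q^{\pi'}$, then*
$$\sum(\sqrt\nu-\sqrt{\nu'})^2\le D(\pi'\|\pi).$$
*This applies in particular to $\nu=d^\pi$ and $\nu'=d^{\pi'}$, the laws of $(s_T,a_T)$.*

*Proof.* Since $\Pr(T\ge t)=\gamma^t$, the chain rule gives $\mathrm{KL}(\mathbb Q^{\pi'}\|\mathbb Q^\pi)=D(\pi'\|\pi)$. By data processing, $\mathrm{KL}(\nu'\|\nu)\le D(\pi'\|\pi)$. Finally, $-\ln x\ge2(1-\sqrt x)$ gives $\mathrm{KL}(\nu'\|\nu)\ge2-2\sum\sqrt{\nu\nu'}=\sum(\sqrt\nu-\sqrt{\nu'})^2$. ∎

**Lemma 6 (Bernstein's inequality).** *Let $\bar Z$ be the mean of $n$ independent copies of $Z$, where $|Z-\mathbb EZ|\le B$. For every $L>0$, with probability at least $1-2\exp(-L)$,*
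$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{2\,\mathrm{Var}(Z)\,L}n}+\frac{2BL}{3n}.$$
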